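# CONVERSE THEOREMS FOR GENERIC OPTIMALITY CONDITIONS IN $C^2$ NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Nonlinear programs in $R^n$ with $C^2$ data are considered in which a linear cost term $v$ and the right-hand side $u$ are independent random vectors. It is shown that the local minimizers having multipliers satisfy the strong second-order conditions almost surely, whatever the data, if and only if $v$ has a density and no component of $u$ agrees with positive probability with a $C^2$ function of at most $n$ others. The worst-case probability of failure is found exactly. It is also shown that a set consists of critical values of a $C^1$ map of $R^n$ into itself if and only if it is covered by countably many compact null sets, and that the map can be taken to be a gradient.

**1. What must be assumed about the probability measure.** Many convergence and sensitivity theorems in nonlinear programming start from a solution at which the active gradients are independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on the tangent space. These *strong second-order conditions* can seldom be tested before the solution has been found. The accepted justification for assuming them, due to Spingarn and Rockafellar [19], is probabilistic. The problem is embedded in the class

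$$\text{minimize } f(x)-v\cdot x \ \text{ over } x\in R^n \ \text{ subject to } \ g_i(x)\leqslant u_i,\quad i=1,\dots,m. \tag{$Q(v,u)$}$$

For $C^2$ data, and for all $(v,u)$ outside a Lebesgue null set, every local minimizer that has multipliers then satisfies the strong conditions [19, theorem 2]. They therefore hold with probability one if $(v,u)$ has a density.

The question raised in [19] was broader: which hypotheses on the class, *and which hypotheses on the probability measure*, are needed for such a conclusion? The first half has received much attention. There are results for structured families [18], for general convex problems [10], and for semialgebraic problems [4], [5], [9]. In these the exceptional set is Lebesgue null or, in the semialgebraic case, of lower dimension. For the $C^2$ problems of [19], we know of no result that says which laws will serve.

It is not evident that a density is needed. The exceptional parameters are critical values of a map of a special form, and only the critical points that are minimizers count. Such sets really are more special than compact null sets: we shall see that the exceptional set of an unconstrained $C^2$ problem in the plane never contains the Sierpiński carpet. One might therefore expect some singular laws to avoid all of them.

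Our main result settles the matter when $v$ and $u$ are independent, and it treats the two vectors very differently. *The conclusion of* [19, theorem 2] *holds almost surely for all $C^2$ data if and only if $v$ has a density and every relation $u_j=h(u_{i_1},\dots,u_{i_k})$ among distinct components, with $h$ of class $C^2$ and $0\leqslant k\leqslant n$, has probability zero.* Thus the right-hand sides may be independent atomless variables, however singular. On the other hand, for every singular law of $v$ there is a strictly convex $C^2$ objective that fails with probability as near to one as we please. We obtain the exact worst-case probability of failure (§§2, 3). For arbitrarily dependent parameters, we obtain a corresponding result in a wider class of problems, at points where the active gradients are independent (§4).

If all stationary points of an unconstrained problem are counted, the exceptional *sets* can be described as well (§5). This yields an exact converse to the case of Sard's theorem on which [19, theorem 2] rests: *every countable union of compact null sets in $R^n$ consists of critical values of the gradient of a $C^2$ function.* Critical values of functions on the line were characterized by Bates and Norton [3]. For real-valued $C^n$ functions of $n\geqslant2$ variables, Yokoyama [20] has recently shown that the analogous converse is false.

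The nearest precedents concern Rademacher's theorem, which holds relative to a measure only if that measure is absolutely continuous. This follows from the work of Alberti and Marchese [2] and De Philippis and Rindler [8]; see [1] for the question about sets. De Masi and Marchese [7] prescribe the Jacobian of a map on most of a singular measure. In those results the measure lives on the domain of the map. Here it lives on the range, and the map must be a continuously differentiable gradient. Our debts to Gáspár [13] and to Maleva and Preiss [16] are described in §3.

Throughout, "null" refers to Lebesgue measure, $B(x,r)$ is an open ball, $q(x)=\frac12|x|^2$, and matrices carry the operator norm. Standard facts on conjugates and proximal mappings may be found in [17].

**2. Admissible laws.** Let $f,g_1,\dots,g_m$ be of class $C^2$. A *Kuhn–Tucker pair* for $(Q(v,u))$ consists of a feasible $x$ and a vector $y\in R^m_+$, vanishing on the inactive indices, such that $\nabla f(x)+\sum y_i\nabla g_i(x)=v$. Put $H(x,y)=\nabla^2f(x)+\sum y_i\nabla^2g_i(x)$. The pair is *nondegenerate* if

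$$\text{the active gradients } \nabla g_i(x) \text{ are linearly independent,} \tag{2.1}$$

$$y_i>0 \text{ for every active } i, \tag{2.2}$$

$$H(x,y) \text{ is a nonsingular form on the subspace orthogonal to the active gradients.} \tag{2.3}$$

At a local minimizer satisfying (2.1), the form in (2.3) is positive semidefinite. For local minimizers, therefore, nondegeneracy is the same as the strong second-order conditions.

Let $D$ be the set of $(v,u)$ for which there is a degenerate pair. Let $T\subset D$ be the set for which there is a degenerate pair whose $x$ is a local minimizer. If $S$ is the active set and $J$ is the matrix of active gradients, degeneracy means

$$\Big(\prod_{i\in S}y_i\Big)\det\begin{pmatrix}H(x,y)&J\\ J^{\top}&0\end{pmatrix}=0 .$$

For each $S$ the triples $(x,y,u)$ in question form a locally closed set, and $v$ depends continuously on them. Hence $D$ is $\sigma$-compact. Probabilities of $T$ may be read as outer probabilities.

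By a *relation* we mean a set

$$\{u\in R^m: u_j=h(u_S)\},\qquad j\notin S,\quad |S|\leqslant n,\quad h\in C^2(R^S),$$

where $u_S=(u_i)_{i\in S}$. When $S$ is empty, $h$ is a constant.

Let $\mu$ be the law of $(v,u)$, with marginals $\alpha$ and $\beta$. Choose a Borel null set $N\subset R^n$ of largest $\alpha$-measure, and a countable union of relations $\Gamma$ of largest $\beta$-measure. Both exist, since the two families are closed under countable unions. Write

$$\sigma(\alpha)=\alpha(N),\qquad \tau(\beta)=\beta(\Gamma),\qquad E=(N\times R^m)\cup(R^n\times\Gamma).$$

Thus $\sigma(\alpha)$ is the mass of the singular part of $\alpha$.

THEOREM 1. (a) *If $\mu$ is absolutely continuous with respect to $\alpha\otimes\beta$, then $\mu(D\setminus E)=0$ for all $C^2$ data.*

(b) *For every law $\mu$ there are $C^2$ data such that $T$ contains $\mu$-almost every point of $E$.*

COROLLARY 1. *Let $v$ and $u$ be independent. The maximum over all $C^2$ data of the probability of $T$, and likewise of $D$, is*

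$$1-(1-\sigma(\alpha))(1-\tau(\beta)).$$

*It is zero if and only if $v$ has a density and every relation has probability zero.*

Some restriction on dependence is needed in (a). If $n=m=1$, $f=q$, $g_1(x)=x$ and $u=v$, then (2.2) always fails, whatever the marginals.

The smoothness class also matters. For an unconstrained problem with $f$ of class $C^3$, the set $D$ has $(n-\frac12)$-dimensional Hausdorff measure zero [12, 3.4.3], so certain singular laws do serve for all such problems.

Like [19, theorem 2], theorem 1 does not assert that multipliers exist. They exist almost surely if $u$ has a density and the constraints are also of class $C^n$ [19, theorem 1]. In the convex case much less is required.

COROLLARY 2. *Let the data be convex and of class $C^2$. Suppose that $v,u_1,\dots,u_m$ are independent, that $v$ has a density, and that no $u_i$ has an atom. Then almost surely every optimal solution satisfies the strong second-order conditions.*

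Indeed, relations have probability zero by Fubini's theorem. Let $C$ be the convex set of those $u$ for which the problem is feasible. In the interior of $C$, Slater's condition holds and multipliers exist. A boundary point of $C$ has a supporting hyperplane, so it is an endpoint of the intersection of $\operatorname{cl}C$ with a line parallel to some coordinate axis. Each line carries at most two such endpoints, and the boundary therefore has probability zero.

We prove (a) now. Part (b), which is the harder half, is proved in §3.

PROOF OF THEOREM 1(a). Let $\beta_0$ be the restriction of $\beta$ to the complement of $\Gamma$. By maximality, $\beta_0$ vanishes on every relation. Off $E$, the measure $\mu$ is absolutely continuous with respect to the product of Lebesgue measure and $\beta_0$. It is therefore enough to show that $\{v:(v,u)\in D\}$ is null for $\beta_0$-almost every $u$.

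Fix $S$ with $|S|\leqslant n$. The open set where the gradients $\nabla g_i$, $i\in S$, are independent is covered by the images of countably many $C^2$ diffeomorphisms $\xi$, each defined on a product $A\times W$ of open sets in $R^S$ and $R^{n-|S|}$, such that $g_S(\xi(a,t))=a$. For $a\in A$, define the $C^1$ map

$$\Phi_a(t,\lambda)=\nabla f(\xi(a,t))+\sum_{i\in S}\lambda_i\nabla g_i(\xi(a,t))$$

from the open set $W\times R^S\subset R^n$ into $R^n$. For $j\notin S$ and $u_S\in A$, put

$$Z_j(u)=\{t\in W: g_j(\xi(u_S,t))=u_j\}.$$

For fixed $t$, the set of $u$ with $t\in Z_j(u)$ is covered by countably many relations, because $a\mapsto g_j(\xi(a,t))$ agrees locally with $C^2$ functions defined on all of $R^S$. By Fubini's theorem, $Z_j(u)$ is null for $\beta_0$-almost every $u$. (If $|S|=n$, this means that it is empty.) Fix a $u$ for which this holds for all $S$, $\xi$ and $j$, and let $(x,y)$ be a degenerate pair for $(Q(v,u))$.

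If (2.1) fails, choose active indices $S$ whose gradients form a basis for the span of all the active gradients, and an active $j\notin S$. For some $\xi$, the vector $v$ then lies in $\Phi_{u_S}(Z_j(u)\times R^S)$. This is the image of a null set under a $C^1$ map, so it is null.

If (2.1) holds, let $S$ be the active set and write $x=\xi(u_S,t)$, so that $v=\Phi_{u_S}(t,y_S)$. If (2.2) fails, $v$ lies in the image of a null set $\{\lambda_i=0\}$. If (2.3) fails, there is a vector $z\neq0$ orthogonal to the active gradients such that $H(x,y)z$ lies in their span. Since $z$ belongs to the range of $\partial_t\xi$, the derivative of $\Phi_{u_S}$ at $(t,y_S)$ is singular. Then $v$ is a critical value of $\Phi_{u_S}$, and these values form a null set by Sard's theorem.

Only countably many null sets have appeared, and (a) follows.

**3. Singular costs.** The next theorem is the main step in the proof of (b).

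THEOREM 2. *Let $\alpha$ be a probability measure on $R^n$ and let $\epsilon>0$. There are a compact null set $K$ with $\alpha(K)>\sigma(\alpha)-\epsilon$ and a strictly convex $C^2$ function $f$ such that, for every $v\in K$, the Hessian of $f$ is singular at the minimizer of $f(x)-v\cdot x$. Moreover $0\leqslant\nabla^2f\leqslant2I$, $|f-q|\leqslant1$, and $f=q$ outside a compact set.*

At these minimizers quadratic growth fails. Replacing $f$ by $rf((x-a)/r)$ with $r$ small moves all of them into any given neighborhood of $a$, so the same failure occurs under any fixed constraints whose feasible set has an interior point. The $\epsilon$ cannot be dropped. For such an $f$ the exceptional set is compact and null, and a singular law need not be carried by a compact null set.

We shall construct the conjugate of $f$. Its Hessian must become infinite on $K$ while the inverse of that Hessian remains continuous. The tool for making Hessians large on a null set is the following classical result.

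THE MONGE–AMPÈRE DIRICHLET PROBLEM. *Let $\Omega$ be an open ball of radius $R$ and let $\rho\in C^\infty(\overline\Omega)$ be positive. There is a unique convex $w\in C^\infty(\overline\Omega)$ with $\det\nabla^2w=\rho$ in $\Omega$ and $w=0$ on the boundary. Increasing $\rho$ decreases $w$. If $b_n$ is the volume of the unit ball, then*

$$0\geqslant w\geqslant-2R\Big(b_n^{-1}\int_\Omega\rho\Big)^{1/n}. \tag{3.1}$$

For existence see [6, theorem 1.1], and for the comparison principle see [14, chapter 1]. The case $n=1$ is elementary. Inequality (3.1) holds because $\nabla w(\Omega)$ contains the ball of radius $\max|w|/2R$ about the origin and has volume at most $\int\rho$.

Call a smooth function $\psi$ *$\epsilon$-small* if

$$|\psi|\leqslant\epsilon,\qquad|\nabla\psi|\leqslant\epsilon,\qquad-\epsilon I\leqslant\nabla^2\psi\leqslant(1+\epsilon)I .$$

Convex combinations preserve this property. Cutoffs preserve it up to a constant: if $\zeta\in C_c^\infty$, $0\leqslant\zeta\leqslant1$, and $\psi$ is $\epsilon$-small near the support of $\zeta$, then $\zeta\psi$ is $C_\zeta\epsilon$-small on $R^n$.

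LEMMA 1. *Let $K$ be a compact null set, let $U\supset K$ be open, and let $\epsilon>0$. There is an $\epsilon$-small $\psi\in C_c^\infty(U)$ with $\nabla^2\psi\geqslant0$ and $\operatorname{tr}\nabla^2\psi\geqslant\frac12$ on $K$.*

The proof finds a proximal mapping near the identity that compresses $K$. Proximal mappings are also the instrument of Gáspár's solution of Laczkovich's Lipschitz mapping problem [13], and we claim no novelty for this idea. We give a full proof of the smooth version needed here.

PROOF. Assume $K\neq\emptyset$, and choose $R$ with $K\subset B(0,R-1)$. Put $\Omega=B(0,R)$. Fix $\chi\in C_c^\infty(B(0,2))$ with $0\leqslant\chi\leqslant1$ and $\chi=1$ on the closed unit ball.

Let $\eta>0$. The volume of the $\delta$-neighborhood of $K$ tends to zero with $\delta$. Hence for small $\delta$, a maximal $\delta$-separated subset $\{k_1,\dots,k_\nu\}$ of $K$ has $\nu\delta^n\leqslant\eta$. For $p=(p_1,\dots,p_\nu)\in\overline\Omega^{\,\nu}$, let $w_p$ solve the Dirichlet problem with

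$$\rho_p(x)=\eta+\sum_j\chi\big((x-p_j)/\delta\big).$$

By (3.1), $-d\leqslant w_p\leqslant0$, where $d=2R\big(\eta(R^n+2^n)\big)^{1/n}$.

Given $\theta\in(0,1)$, we have $(1-\theta)^n\rho_p\leqslant\rho_{p'}\leqslant(1+\theta)^n\rho_p$ for $p'$ near $p$. Comparison then gives $(1+\theta)w_p\leqslant w_{p'}\leqslant(1-\theta)w_p$. So $w_p$ depends continuously on $p$ in the uniform norm. Consequently

$$P_p(v)=\operatorname*{argmin}_{x\in\overline\Omega}\ \{w_p(x)+q(x-v)\}$$

is continuous in $p$. It is nonexpansive in $v$. By Brouwer's theorem there is a $p$ such that $P_p(k_j)=p_j$ for all $j$. Fix this $p$, drop the subscript, and let $\psi_0(v)$ be the minimum value above. Then $\nabla\psi_0(v)=v-P(v)$.

For $v\in B(0,R-1)$, comparison with the point $x=v$ gives $|\psi_0(v)|\leqslant d$ and $|v-P(v)|\leqslant\sqrt{2d}$. If $2d<1$, then $P(v)\in\Omega$, and so $v=P(v)+\nabla w(P(v))$. By the inverse function theorem $\psi_0$ is smooth on $B(0,R-1)$, with

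$$\nabla^2\psi_0(v)=I-\big(I+\nabla^2w(P(v))\big)^{-1}.$$

This matrix lies between $0$ and $I$.

If $v\in K$, then $|P(v)-p_j|\leqslant|v-k_j|\leqslant\delta$ for some $j$, so $\det\nabla^2w(P(v))\geqslant1$. Thus $\nabla^2w(P(v))$ has an eigenvalue at least $1$, and $\nabla^2\psi_0(v)$ has one at least $\frac12$. Multiply $\psi_0$ by a fixed cutoff supported in $U\cap B(0,R-1)$ and equal to $1$ near $K$. For small $\eta$ the product has the required properties.

The lemma gives no control over the direction in which the Hessian is large. We gain that control on most of the measure by averaging. We then carry it to nearby points by adding small multiples of functions with nested supports, a device that is used for first derivatives in [16, lemma 2.6] and goes back to Alberti, Csörnyei and Preiss.

PROOF OF THEOREM 2. If $\sigma(\alpha)<\epsilon$, take $K=\emptyset$ and $f=q$. Otherwise choose a compact null set $K_0$ with $\alpha(K_0)>\sigma(\alpha)-\epsilon$.

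Apply lemma 1 to $K_0$ with tolerances tending to zero. The Hessians of the resulting functions are bounded in $L^2(K_0,\alpha)$. By weak compactness and Mazur's lemma, there are convex combinations of tails of this sequence whose Hessians converge in $L^2$ to a matrix field $\Theta$. Passing to a subsequence, we obtain convergence $\alpha$-almost everywhere on $K_0$.

By Egorov's theorem and inner regularity, there is a compact $K\subset K_0$ with $\alpha(K)>\sigma(\alpha)-\epsilon$ on which the convergence is uniform and every nonzero eigenvalue of $\Theta$ is at least some $b>0$. On $K$ we have $\Theta\geqslant0$ and $\operatorname{tr}\Theta\geqslant\frac12$. Using cutoffs again, we conclude:

$$\begin{gathered}\text{for every open } U\supset K \text{ and every } \delta>0 \text{ there is a } \delta\text{-small } \psi\in C_c^\infty(U)\\ \text{with } |\nabla^2\psi-\Theta|\leqslant\delta \text{ on } K.\end{gathered}\tag{3.2}$$

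Define radii $r_j$ and functions $\psi_j$ inductively, starting with $r_1=1$. Let $\psi_j$ be given by (3.2) for $U_j=\{v:\operatorname{dist}(v,K)<r_j\}$ and $\delta=2^{-j-1}$. Put

$$\varphi_j=q+\sum_{i\leqslant j}\psi_i/i,\qquad A_j=\nabla^2\varphi_j,\qquad G_j=A_j^{-1}.$$

Note that $A_j\geqslant\frac12I$ everywhere. Then choose $r_{j+1}\in(0,r_j]$ so that

$$|A_j(v)-A_j(v')|\leqslant1/j\quad\text{whenever } |v-v'|<r_{j+1}. \tag{3.3}$$

We claim that $G_j$ converges uniformly on $R^n$. We shall use the fact that inversion is Lipschitz with constant $4$ on the symmetric matrices that are at least $\frac12I$.

Consider first the set $K$. There $A_j=M_j+t_j\Theta$, where $t_j=\sum_{i\leqslant j}1/i\to\infty$, and

$$M_j=I+\sum_{i\leqslant j}(\nabla^2\psi_i-\Theta)/i .$$

The fields $M_j$ lie between $\frac12I$ and $\frac32I$ and converge uniformly to some $M$. Let $Y(t)=(M+t\Theta)^{-1}$. From $t\Theta Y=I-MY$ we get $|\Theta Y|\leqslant4/t$. Since $\Theta\leqslant\Theta^2/b$,

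$$|Y'(t)|=|Y\Theta Y|\leqslant16/(bt^2).$$

Thus $Y(t)$ converges uniformly on $K$ as $t\to\infty$. So does $G_j$, because $|G_j-Y(t_j)|\leqslant4|M_j-M|$.

Now take any $v\in R^n$ and $k>j$. If $v\notin U_{j+1}$, then $G_k(v)=G_j(v)$. Otherwise let $l$ be the largest index in $\{j+1,\dots,k\}$ with $v\in U_l$, and let $v'$ be a point of $K$ nearest to $v$. Then $A_k(v)=A_l(v)$, and (3.3) gives

$$|A_j(v)-A_j(v')|\leqslant\frac1j,\qquad|A_k(v)-A_{l-1}(v')|\leqslant\frac2l+\frac1{l-1}\leqslant\frac3j .$$

Hence

$$|G_k(v)-G_j(v)|\leqslant16/j+|G_{l-1}(v')-G_j(v')|.$$

Since $l-1\geqslant j$ and $v'\in K$, the claim follows. The limit $G$ is uniformly continuous, and $0\leqslant G\leqslant2I$. On $K$ we have $\operatorname{tr}A_j\to\infty$, so $G$ is singular there.

The functions $\varphi_j$ and their gradients converge uniformly to a strongly convex $C^1$ function $\varphi$ and its gradient. Let $f=\varphi^*$ and $f_j=\varphi_j^*$. Then $f$ is strictly convex, and $\nabla f=(\nabla\varphi)^{-1}$. Each $f_j$ is smooth, with $\nabla^2f_j=G_j\circ\nabla f_j$. Since $\nabla f_j$ is Lipschitz with constant $2$,

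$$\sup|\nabla f_j-\nabla f|\leqslant2\sup|\nabla\varphi_j-\nabla\varphi|\to0 .$$

It follows that $\nabla^2f_j\to G\circ\nabla f$ uniformly. Therefore $f$ is of class $C^2$, and its Hessian at the minimizer of $f(x)-v\cdot x$ is $G(v)$.

Finally, $|\varphi-q|\leqslant1$, and $\varphi=q$ outside $\operatorname{cl}U_1$. Both properties pass to the conjugate. This proves theorem 2.

The remaining constructions use a simple way of *gluing* problems. Suppose countably many sets of $C^2$ data are given, each together with an open ball. Translate them so that the concentric balls of twice the radius are disjoint and form a locally finite family. Multiply each set of data by a cutoff that equals $1$ on its ball and is supported in the larger one, and add. Translation changes $v\cdot x$ only by a constant. Hence the Kuhn–Tucker pairs and local minimizers in each ball persist in the glued problem, for the same $(v,u)$ and with the same derivatives.

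PROOF OF THEOREM 1(b). Let $K_l$ and $f_l$ be given by theorem 2 with $\epsilon=1/l$. Then $\alpha(N\setminus\bigcup K_l)=0$. For each $l$ and each positive integer $M$, take the objective $f_l$ and the constraint functions $g_i\equiv-M$. This problem has a degenerate minimizer whenever $v\in K_l$ and all $u_i>-M$. These minimizers lie in a ball.

Next consider one of the relations $u_j=h(u_S)$ that make up $\Gamma$, and a positive integer $M$. For notational convenience suppose $S=\{1,\dots,k\}$, where $k\leqslant n$. Take

$$f(x)=q(x)-2M\sum_{i\in S}x_i,\qquad g_i(x)=x_i\ \ (i\in S),\qquad g_j(x)=h(x_S),$$

and let the other $g_i$ be identically $-M$. Suppose that $u$ belongs to the relation and that all components of $v$ and $u$ are less than $M$ in absolute value. Define $x_i=u_i$ for $i\leqslant k$ and $x_i=v_i$ for $i>k$.

This point solves the convex problem obtained by omitting constraint $j$, with multipliers $y_i=v_i-u_i+2M>0$ for $i\in S$. It satisfies constraint $j$ with equality. Thus it is a minimizer of the full problem and has multipliers, while (2.1) fails. These minimizers also lie in a ball.

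Gluing all these problems gives data for which $T$ contains $(\bigcup K_l)\times R^m$ and $R^n\times\Gamma$. The proof of theorem 1 is complete.

**4. Dependent parameters.** When nothing is assumed about the joint law, an exact answer can still be given for the wider classes

$$\text{minimize } f(x,u)-v\cdot x\ \text{ subject to }\ g_i(x,u)\leqslant0,\quad i=1,\dots,m. \tag{4.1}$$

Here $u\in R^k$. The functions are twice differentiable in $x$, and they and their first two $x$-derivatives are continuous in $(x,u)$. No differentiability in $u$ is required. Since two constraints may now be identical, (2.1) has to be a hypothesis. Let $\beta$ be the law of $u$, let $\alpha_u$ be the conditional law of $v$ given $u$, and put

$$\bar\sigma=\int\sigma(\alpha_u)\,d\beta(u).$$

The integrand is Borel. Indeed, $\sigma(\alpha_u)$ is the limit as $l\to\infty$ of the supremum of $\alpha_u(O)$ over finite unions $O$ of rational open boxes with volume less than $1/l$.

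THEOREM 3. *For every class* (4.1), *the probability that some Kuhn–Tucker pair satisfies* (2.1) *and is degenerate is at most $\bar\sigma$. For every $\epsilon>0$ there is such a class, with $f$ convex in $x$ and no constraint ever active, which has a degenerate minimizer with probability greater than $\bar\sigma-\epsilon$.*

COROLLARY 3. *The local minimizers satisfying* (2.1) *almost surely satisfy the strong second-order conditions, in every class* (4.1), *if and only if $v$ has a conditional density given $u$.*

PROOF OF THEOREM 3. The event in the first assertion is $\sigma$-compact, as in §2. For each fixed $u$ its section is null, by the part of the proof of theorem 1(a) that treats pairs satisfying (2.1). That section has $\alpha_u$-measure at most $\sigma(\alpha_u)$, which gives the bound.

For the second assertion, let $\mathcal F$ be the set of convex $F\in C^2(R^n)$ with $|F-q|\leqslant1$. It is a closed convex subset of the separable Fréchet space $C^2(R^n)$. Let $\Delta_F$ be the set of critical values of $\nabla F$. If $\nabla F(x)=v$, then $x$ minimizes $F(x)-v\cdot x$, and hence $|x-v|\leqslant2$. It follows that $\{(F,v):v\in\Delta_F\}$ is closed, so $(u,F)\mapsto\alpha_u(\Delta_F)$ is Borel.

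By theorem 2, the Borel set

$$\{(u,F):\alpha_u(\Delta_F)>\sigma(\alpha_u)-\epsilon/2\}$$

has a nonempty section for every $u$. The Jankov–von Neumann theorem [15, 18.1] provides a $\beta$-measurable selection $u\mapsto F_u$. By Lusin's theorem it is continuous on a compact set of $\beta$-measure greater than $1-\epsilon/2$. By Dugundji's theorem [11], this restriction extends to a continuous map of $R^k$ into $\mathcal F$. Let $f(\cdot,u)$ be the extension, and take $g_i\equiv-1$. The probability of a degenerate minimizer then exceeds $\bar\sigma-\epsilon$.

**5. The converse of Sard's theorem.** Second-order algorithms usually guarantee only a point satisfying the first- and second-order necessary conditions. For an unconstrained $C^2$ problem, such a point is a nondegenerate local minimizer unless $v$ is a critical value of $\nabla f$. The next theorem describes the sets of $v$ on which this can fail.

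THEOREM 4. *For a set $V\subset R^n$ the following are equivalent.*

(a) *$V$ is contained in a countable union of compact null sets.*

(b) *$V$ is contained in the set of critical values of some $C^1$ map of $R^n$ into itself.*

(c) *There is a $C^2$ function $f$ such that, for every $v\in V$, some point $\bar x$ satisfies $\nabla f(\bar x)=v$ and $\nabla^2f(\bar x)=0$ but is not a local minimizer of $f(x)-v\cdot x$.*

The proof repeats a single step, which halves the Hessian on small balls whose gradient images cover a given set. What matters is that the constant in this step does not depend on the set. Let $e$ be a fixed unit vector.

LEMMA 2. *There is a constant $C$, depending only on $n$, with the following property. For every nonempty compact null set $K$ in the closed unit ball, there are a smooth function $h$, a number $r\in(0,\frac1{20}]$, and finitely many pairs $(x_i,v_i)$ such that:*

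(i) *$h-q$ has compact support in $B(0,4)$, $|h-q|\leqslant12$, and $|\nabla^2(h-q)|\leqslant C$;*

(ii) *the closed balls of radius $4r$ about the $x_i$ are disjoint and lie in $B(0,2)$, and*

$$h(x_i+rz)=h(x_i)+rv_i\cdot z+\tfrac12r^2q(z)\qquad\text{for } |z|\leqslant4;$$

(iii) *the balls $B(v_i,r/2)$ all meet $K$, and together they cover it;*

(iv) *$h\geqslant-\frac12$ on $B(0,2)$, and $h(3e)\leqslant-7$.*

PROOF. Let $\Lambda=2\cdot10^{4n}$. Take $\psi$ from lemma 1 with $U=B(0,\frac32)$ and $\epsilon=1/(4\Lambda)$, and put $\varphi=q+\Lambda\psi$. Then $\nabla^2\varphi\geqslant\frac12I$ and $|\nabla\varphi(v)-v|\leqslant\frac14$ everywhere, while $\det\nabla^2\varphi\geqslant1+\Lambda/2$ on $K$. The conjugate $h_0=\varphi^*$ is smooth and equals $q$ outside $B(0,\frac32)$. It satisfies $|h_0-q|\leqslant\frac14$ and $0\leqslant\nabla^2h_0\leqslant2I$.

Choose $r\leqslant\frac1{20}$ so that $\det\nabla^2\varphi\geqslant\Lambda/2$ within distance $r$ of $K$. Let $\{k_i\}$ be a maximal $r/4$-separated subset of $K$, and put $W_i=\nabla\varphi(B(k_i,r/4))$. The volume of $W_i$ is at least $2500^nb_nr^n$.

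We pick points $x_i\in W_i$ one after another, with mutual distances greater than $10r$. To see that this is possible, suppose that the closed ball of radius $10r$ about an earlier point $x_l$ meets $W_i$. Since $\nabla h_0=(\nabla\varphi)^{-1}$ is Lipschitz with constant $2$, we have $|k_l-k_i|\leqslant21r$. The balls $B(k_l,r/8)$ are disjoint, so there are at most $169^n$ such indices $l$. Together they exclude a volume of at most $1690^nb_nr^n$, which leaves room for $x_i$.

Put $v_i=\nabla h_0(x_i)$. Then $|v_i-k_i|<r/4$, which gives (iii). The closed balls of radius $5r$ about the $x_i$ are disjoint. They lie in $B(0,2)$, because $|x_i|\leqslant\frac54+\frac r4$.

Fix $\zeta\in C_c^\infty(B(0,5))$ with $0\leqslant\zeta\leqslant1$ and $\zeta=1$ on $B(0,4)$. Define

$$d_i(x)=h_0(x_i)+v_i\cdot(x-x_i)+\tfrac14|x-x_i|^2-h_0(x),$$

$$h(x)=h_0(x)+\sum_i\zeta\Big(\frac{x-x_i}{r}\Big)d_i(x)-12\,\zeta\big(10(x-3e)\big).$$

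On $B(x_i,5r)$ we have $|\nabla^2d_i|\leqslant2$, $|\nabla d_i|\leqslant10r$ and $|d_i|\leqslant25r^2\leqslant\frac1{16}$. The terms added to $h_0$ therefore have Hessians bounded by a constant depending only on $\zeta$. Their supports are disjoint. Properties (i), (ii) and (iv) follow.

PROOF OF THEOREM 4. Clearly (c) implies (b). The critical points of a $C^1$ map form a closed set, so (b) implies (a) by Sard's theorem. By gluing, it remains to prove (c) for a nonempty compact null set $K$. Multiplying $f$ by a positive constant dilates the set of gradients, so we may assume that $K$ lies in the closed unit ball.

For each such $K$, fix the objects supplied by lemma 2, writing $h_K$ for $h$. The sets

$$K_i=\{(2/r)(v-v_i):v\in K,\ |v-v_i|\leqslant r/2\}$$

are again nonempty compact null sets in the closed unit ball. Define, for all $K$ simultaneously,

$$F_K^0=q,\qquad F_K^{k+1}(x)=h_K(x)+\frac{r^2}2\sum_i\big(F_{K_i}^k-q\big)\Big(\frac{x-x_i}r\Big).$$

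By induction, $F_K^k-q$ is smooth with compact support in $B(0,4)$, and the terms of the sum have disjoint supports. Since $r^2/2\leqslant1/800$, induction also gives

$$|F_K^k-q|\leqslant13,\qquad|\nabla^2(F_K^{k+1}-F_K^k)|\leqslant2^{-k}C .$$

Hence $F_K^k$ converges in $C^2$ to a function $F_K$, and the $C^2$ norm of $F_K-q$ is bounded independently of $K$. From (ii) and (iv),

$$F_K\geqslant-1\ \text{ on } B(0,2),\qquad F_K(3e)\leqslant-7 . \tag{5.1}$$

Fix $v\in K$ and write $\ell(x)=F_K(x)-v\cdot x$. By (iii) there is an $i$ such that $v'=(2/r)(v-v_i)$ belongs to $K_i$. By (ii),

$$\ell(x_i+rz)=\text{const}+\tfrac12r^2\big(F_{K_i}(z)-v'\cdot z\big)\qquad\text{for } |z|\leqslant4 .$$

Repeat this step with $K_i$ and $v'$, and so on. We obtain centers $a_k$, radii $\rho_k\leqslant20^{-k}$, sets $K^{(k)}$ and points $v^{(k)}\in K^{(k)}$ such that

$$\ell(a_k+\rho_kz)=c_k+2^{-k}\rho_k^2\big(F_{K^{(k)}}(z)-v^{(k)}\cdot z\big)\qquad\text{for } |z|\leqslant4, \tag{5.2}$$

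and $\operatorname{cl}B(a_{k+1},4\rho_{k+1})\subset B(a_k,2\rho_k)$. These balls have a common point $\bar x=a_k+\rho_kz_k$, where $|z_k|<2$.

Differentiating (5.2) at $z_k$ shows that $\nabla\ell(\bar x)$ and $\nabla^2\ell(\bar x)$ are $O(2^{-k})$. Both therefore vanish. By (5.1), the expression in parentheses in (5.2) is at least $-3$ at $z_k$ and at most $-4$ at $3e$. So $\ell(a_k+3\rho_ke)<\ell(\bar x)$ for every $k$, and these points tend to $\bar x$. Thus $f=F_K$ satisfies (c), and theorem 4 is proved.

Theorem 2 produces degenerate minimizers on most of a singular measure, whereas theorem 4 produces degenerate stationary points on all of a compact null set. The two conclusions cannot be combined.

PROPOSITION. *Let $n\geqslant2$, and let $K$ be the product of the Sierpiński carpet with $[0,1]^{n-2}$. For every $C^2$ function $f$ on $R^n$, there is a $v\in K$ such that all local minimizers of $f(x)-v\cdot x$ have positive definite Hessian.*

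PROOF. Let $A$ be a closed ball with rational center and radius, and let $1\leqslant i\leqslant n$. Let $X(A,i)$ consist of the points $x$ in the concentric closed ball of half the radius such that $x$ minimizes $x'\mapsto f(x')-\nabla f(x)\cdot x'$ over $A$, and $\nabla^2f(x)z=0$ for some unit vector $z$ with $z_i\geqslant n^{-1/2}$. This set is compact.

If the assertion were false, the countably many compact sets $\nabla f(X(A,i))$ would cover $K$. By Baire's theorem, one of them would contain a nonempty relatively open part of $K$. Every such part contains segments parallel to all the coordinate vectors, and in particular one parallel to $e_i$.

Consider the finite convex function $\varphi(v)=\max_{x\in A}\{v\cdot x-f(x)\}$. Let $v=\nabla f(x)$ lie on the segment, with $x\in X(A,i)$ and $z$ as above. For any fixed $L>0$, testing the maximum at $x\pm Ltz$ gives

$$\varphi(v+te_i)+\varphi(v-te_i)-2\varphi(v)\geqslant2Lz_it^2-o(t^2).$$

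The second difference quotients of $\varphi$ along the segment therefore tend to $+\infty$ at every one of its points. This is impossible, since a convex function of one variable has a finite second derivative almost everywhere.
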